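# An $O(\sqrt{\log n\log k})$ Bicriteria Approximation for the Capacitated Vertex Separator Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the capacitated vertex separator problem, a cheapest set of vertices must be deleted from an $n$-vertex graph so that the rest splits into $k$ mutually nonadjacent shores of capacity $b$. For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm that uses $k$ shores of capacity $(1+\varepsilon)b$ and whose expected cost is $O(\sqrt{\log n\log k})$ times the optimum for capacity $b$. Degrees, vertex costs, and vertex weights are arbitrary. With unit costs and weights, $n$ can be replaced by the smaller of $b$ and the optimal value. The ratio is $o(\log n)$ for all $k=n^{o(1)}$, whereas recursive bisection achieves this only for $k=2^{o(\sqrt{\log n})}$. The algorithm adds a semidefinite constraint to the extended formulation of Furini, Ljubić, Malaguti, and Paronuzzi and rounds it through a new random partition theorem, whose bound is optimal up to a constant. The proof replaces a Gaussian projection by a centered, penalized value function and needs no chaining argument. The guarantee extends to $k$-way hypergraph partitioning with the cut-net objective.

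**Keywords:** graph decomposition • vertex separators • approximation algorithms • semidefinite programming • random partitions

## 1. Introduction

We ask how well one can approximate the cheapest way of breaking a graph into many small parts by deleting vertices. We work with a weighted form of the problem studied by Furini et al. (2022).

**Definition 1** (Capacitated Vertex Separator Problem). An instance of the CVSP consists of an undirected graph $G=(V,E)$, nonnegative integer costs $c_v$ and weights $w_v$, an integer $k\ge2$, and a capacity $b>0$. A solution partitions $V$ into a *separator* $S$ and possibly empty *shores* $V_1,\dots,V_k$, so that no edge joins two shores and $w(V_i)\le b$ for all $i$. The minimum of $c(S)$ is denoted by $\mathrm{OPT}$. The instance is *unit* if all costs and weights equal one.

Unit instances describe the decomposition of a matrix into $k$ blocks and a border (Borndörfer et al. 1998). They also describe the protection of a network against a spreading attack, which has the following budgeted version.

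**Definition 2** (MinMaxC). Given a graph and a budget $B$, delete at most $B$ vertices so as to minimize the number of vertices in the largest remaining component.

Furini et al. (2022) solve both problems by branch-and-cut and propose approximate methods as a direction for research. Any guarantee for the CVSP must relax a constraint. On disjoint cliques, deciding whether $\mathrm{OPT}=0$ is the strongly $\mathcal{NP}$-hard bin-packing problem, so no finite ratio is possible unless $\mathcal P=\mathcal{NP}$. We keep the number of shores and enlarge the capacity by a factor $1+\varepsilon$.

### 1.1. Notation

We write $n=|V|$ and $w(X)=\sum_{v\in X}w_v$, and likewise for other vertex data. Logarithms are natural, and $t_+=\max\{t,0\}$. The constant in $O_\varepsilon(\cdot)$ depends only on $\varepsilon$. For $s\ge0$ and $k\ge2$, let
$$\psi(s,k)=\sqrt{\log(s+2)\,\log\min\{k,\,s+2\}}.$$
This function is nondecreasing in both arguments. Replacing $s$ by a fixed polynomial in $s$ increases it by at most a constant factor.

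Given a pseudometric $d$ on $V$, let $\mathrm{Ball}(u,r)=\{v:d(u,v)\le r\}$. A set $N\subseteq V$ is a *$\delta$-net* if every point is within distance $\delta$ of $N$. The parts of a partition $P$ are called *clusters*, and $P(u)$ is the cluster containing $u$.

We use Gaussian concentration (Boucheron et al. 2013, theorem 5.6). If $g$ is a standard Gaussian vector and $f$ is $\ell$-Lipschitz in the Euclidean norm, then
$$\Pr\big[\,|f(g)-\mathbb Ef(g)|>t\,\big]\le2e^{-t^2/(2\ell^2)}.\tag{1}$$

### 1.2. Paper Contributions

Our main result is the following.¹

**Theorem 1.** *Fix $\varepsilon\in(0,1]$. There is a randomized algorithm, running in expected polynomial time, that returns a separator $S$ and $k$ mutually nonadjacent shores of weight at most $(1+\varepsilon)b$, with*
$$\mathbb E\,c(S)\le O_\varepsilon\big(\psi(n,k)\big)\,\mathrm{OPT}\le O_\varepsilon\big(\sqrt{\log n\log k}\big)\,\mathrm{OPT}.$$
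*On unit instances, the ratio is $O_\varepsilon\big(\psi(\min\{b,\mathrm{OPT}\},k)\big)$.*

To the best of our knowledge, the previous ratios were $O(\log b)$ and $O(\log k\sqrt{\log\mathrm{OPT}})$ for unit instances, both with relaxed capacity. When $\log k=\sqrt{\log n}$, both can be of order $\log n$, and Theorem 1 gives $O(\log^{3/4}n)$. More generally, our ratio is asymptotically smaller than both whenever $k\to\infty$ and $\log k=o(\log\min\{b,\mathrm{OPT}\})$.

The main tool is Theorem 2. It partitions a set of unit vectors so that two dissimilar vectors share a cluster with probability at most $1/K$, while small balls of an accompanying metric rarely meet two clusters. Keeping whole balls together is what vertex deletion requires, because a single vertex may have arbitrarily many neighbors.

The theorem rests on a short argument. From each vertex $u$, a follower moves to a point with a large Gaussian projection and pays a penalty proportional to the distance traveled. The follower's value is always a Lipschitz function of $u$. It can be much larger than the projection at $u$, but the excess is almost deterministic. Subtracting the mean removes this excess and preserves the Lipschitz property.

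Section 2 gives the relaxation, and Section 3 proves the partition theorem and its tightness. Section 4 rounds the relaxation. Section 5 packs the components into shores, and Section 6 treats the MinMaxC and hypergraphs.

### 1.3. Literature Review

For edge deletion with relaxed capacity, Even et al. (1999) obtained the ratio $O(\log n)$ for all $k$, and Arora et al. (2009) obtained $O(\sqrt{\log n})$ for two parts. Krauthgamer et al. (2009) reached $O(\sqrt{\log n\log k})$ with capacity $2b$. Andreev and Räcke (2006) and Feldmann and Foschini (2015) treated capacity $(1+\varepsilon)b$.

For vertex deletion, Feige et al. (2008) gave an $O(\sqrt{\log\mathrm{OPT}})$ pseudo-approximation for balanced separators. Applying it recursively loses a factor $\log k$. Lee (2019, theorem 1.1) proved the following result, which we use in one case of Theorem 1. One can delete vertices in polynomial time so that every component has at most $2b$ vertices, deleting in expectation $O(\log(b+1))$ times as many as are needed for components of at most $b$ vertices.

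A standard route to the bound $\sqrt{\log n\log k}$ for edges is through the orthogonal separators of Chlamtac et al. (2006). Louis and Makarychev (2014) extended these to hypergraphs and vertex expansion, with distortion $\tilde O(k\sqrt{\log n})$ for sets of size $n/k$. They also proved that this tool must lose a factor linear in $k$. Their lower bound concerns one random set. We avoid it by analyzing a whole partition, in which a vertex is paid for once however many clusters it borders.

Several of our ingredients are borrowed.

- The penalized value function is the Pasch–Hausdorff envelope (Rockafellar and Wets 1998).
- Gaussian maxima over balls and their concentration appear in chaining proofs of the theorem of Arora et al. (2009); see Rothvoss (2016) and Chang et al. (2024).
- Rounding to the largest of several Gaussian projections goes back to Frieze and Jerrum (1997).
- The exponential shifts are those of Miller et al. (2013).
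- Feige et al. (2008) used nets to replace $n$ by $\mathrm{OPT}$.
- Section 5 adapts the method of Andreev and Räcke (2006).

We are not aware of an earlier use of the centered envelope in Proposition 2, or of the bound in Theorem 2.

## 2. A Semidefinite Relaxation

We first set the packing aside. Let $\mathrm{COMP}$ be the minimum cost of a set $S$ such that every component of $G-S$ has weight at most $b$ and $w(V\setminus S)\le kb$. Clearly, $\mathrm{COMP}\le\mathrm{OPT}$. A vertex heavier than $b$ belongs to every such set, so we delete these vertices beforehand.

Consider the following program, in which $\sigma$ is a symmetric matrix:
$$\min\ \sum_{v\in V}c_vx_v\tag{2a}$$
$$\sum_{v\in V}w_v\sigma_{vl}\le b\qquad l\in V\tag{2b}$$
$$|\sigma_{ul}-\sigma_{vl}|\le x_u+x_v\qquad uv\in E,\ l\in V\tag{2c}$$
$$\sigma_{ll}=1,\quad\sigma_{vl}\ge0,\quad0\le x_v\le1\qquad v,l\in V\tag{2d}$$
$$\sum_{v\in V}w_v(1-x_v)\le kb\tag{2e}$$
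$$\sigma\succeq0.\tag{2f}$$
Constraints (2b)–(2d) are a weighted, symmetric form of system (14) of Furini et al. (2022), from which those authors derive their Benders inequalities.

**Proposition 1.** *The value of (2) is at most $\mathrm{COMP}$.*

**Proof.** Let $x$ be the indicator vector of an optimal set $S$. Set $\sigma_{vl}=1$ if $v=l$ or if $v$ and $l$ lie in the same component of $G-S$, and set $\sigma_{vl}=0$ otherwise. This matrix is block diagonal with all-ones blocks, which gives (2f). Each block has weight at most $b$, which gives (2b). If $uv\in E$ and $u,v\notin S$, then rows $u$ and $v$ coincide; otherwise $x_u+x_v\ge1$. This gives (2c), and the other constraints are immediate. □

The usual expander example shows that (2f) is needed.

**Observation 1.** Without (2f), the gap is $\Omega(\log n)$ even for $k=2$ and capacity $3b/2$. Take a 3-regular expander with unit data and $b=n/2$, and let $R=\lfloor\log_2(n/6)\rfloor$. Then $x_v=1/(2R)$ and $\sigma_{uv}=(1-\mathrm{dist}_G(u,v)/R)_+$ satisfy (2b)–(2e) at cost $O(n/\log n)$. In a solution with $|S|\le n/8$, the smaller shore has between $n/8$ and $n/2$ vertices, so expansion forces $|S|=\Omega(n)$.

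## 3. Random Partitions from a Penalized Value Function

Throughout this section, $d$ is a pseudometric on a finite set $V$, and $y_v$, $v\in V$, are unit vectors satisfying
$$1-\langle y_u,y_v\rangle=\tfrac12\|y_u-y_v\|^2\le d(u,v)\qquad u,v\in V.\tag{3}$$

### 3.1. Regularization by Penalization

**Proposition 2.** *Let $\gamma\in(0,1]$, $T\ge1$, and $\delta=\gamma^2/32$. Let $N$ be a $\delta$-net, and put*
$$\lambda=\delta^{-1}\sqrt{8\big(T^2+\log(4|N|/\gamma)\big)}.$$
*One can sample a standard Gaussian vector $g$ and a function $Z:V\to\mathbb R$, in time polynomial in $|V|$ and $1/\gamma$, such that $Z$ is always $2\lambda$-Lipschitz with respect to $d$ and*
$$\Pr\big[\,|Z(u)-\langle g,y_u\rangle|>\gamma T\,\big]\le5e^{-T^2}\qquad u\in V.$$

**Proof.** Define the value function
$$\Phi_g(u)=\max_{p\in N}\big\{\langle g,y_p\rangle-\lambda\,d(u,p)\big\}.$$
It is $\lambda$-Lipschitz in $u$ and 1-Lipschitz in $g$. Let $J=\lceil32/\gamma^2\rceil$, draw independent standard Gaussian vectors $g,g_1,\dots,g_J$, and set
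$$Z(u)=\Phi_g(u)-\frac1J\sum_{j=1}^J\Phi_{g_j}(u).$$
Then $Z$ is $2\lambda$-Lipschitz.

Fix $u$, and choose $p_0\in N$ with $d(u,p_0)\le\delta$. Consider the excess
$$D=\Phi_g(u)-\langle g,y_u\rangle=\max_{p\in N}\big\{\langle g,y_p-y_u\rangle-\lambda\,d(u,p)\big\}.$$
Let $D'$ be the same maximum restricted to the points with $d(u,p)\le2\delta$, which include $p_0$.

*Near points.* By (3), these points satisfy $\|y_p-y_u\|\le2\sqrt\delta$. Hence $D'$ is $2\sqrt\delta$-Lipschitz in $g$, and (1) gives
$$\Pr\big[\,|D'-\mathbb ED'|>\gamma T/2\,\big]\le2e^{-\gamma^2T^2/(32\delta)}=2e^{-T^2}.\tag{4}$$

*Far points.* Every other $p$ satisfies $d(u,p)-d(u,p_0)>\delta$. Comparing its term with that of $p_0$ yields
$$0\le D-D'\le\sum_{p\in N}\big(\langle g,y_p-y_{p_0}\rangle-\lambda\delta\big)_+.$$
For a centered Gaussian $\xi$ with standard deviation at most 2 and for $a\ge0$, we have $\mathbb E(\xi-a)_+\le\mathbb E[\xi\mathbf 1_{\xi>a}]\le e^{-a^2/8}$. Therefore
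$$\mathbb E(D-D')\le|N|e^{-\lambda^2\delta^2/8}=\tfrac\gamma4e^{-T^2}.$$
By Markov's inequality, $D-D'\in[0,\gamma/4]$ except with probability $e^{-T^2}$. Its mean lies in the same interval. Together with (4), this shows that
$$|D-\mathbb ED|\le\gamma T/2+\gamma/4\le3\gamma T/4$$
except with probability $3e^{-T^2}$.

*Centering.* The projection $\langle g,y_u\rangle$ has mean zero, so the average $A=\frac1J\sum_j\Phi_{g_j}(u)$ has mean $\mathbb ED$. It is $J^{-1/2}$-Lipschitz in $(g_1,\dots,g_J)$. By (1), we have $|A-\mathbb ED|\le\gamma T/4$ except with probability $2e^{-J\gamma^2T^2/32}\le2e^{-T^2}$. Since $Z(u)-\langle g,y_u\rangle=D-A$, the result follows. □

### 3.2. Padding by Random Shifts

The next statement is the argument of Miller et al. (2013), applied to arbitrary Lipschitz functions.

**Proposition 3.** *Let $Z_1,\dots,Z_M$ be $\Lambda$-Lipschitz functions on $V$, and let $\tau_1,\dots,\tau_M$ be independent exponential variables of rate $\beta$. Assign each $u$ to the index maximizing $Z_i(u)+\tau_i$. The resulting partition $P$ satisfies*
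$$\Pr[\mathrm{Ball}(u,r)\not\subseteq P(u)]\le2\beta\Lambda r\qquad u\in V,\ r\ge0.$$

**Proof.** Ties have probability zero. If an index wins at $u$ by more than $a=2\Lambda r$, then it wins throughout $\mathrm{Ball}(u,r)$. Given the other shifts, index $i$ wins at $u$ when $\tau_i$ exceeds some number $t$, and it wins by more than $a$ when $\tau_i>t+a$. For every $t$,
$$\Pr[\tau_i>t+a]\ge e^{-\beta a}\Pr[\tau_i>t].$$
Taking expectations and summing over $i$, we find that the margin exceeds $a$ with probability at least $e^{-\beta a}\ge1-\beta a$. □

### 3.3. The Partition Theorem

**Theorem 2.** *Fix $\eta\in(0,1/2]$, and put $\gamma=\eta/32$ and $\delta=\gamma^2/32$. Suppose that (3) holds, $N$ is a $\delta$-net, and $K\ge2$. In time polynomial in $|V|$ and $K$, one can sample a partition $P$ of $V$ such that:*

(a) *$\Pr[P(u)=P(v)]\le1/K$ whenever $\langle y_u,y_v\rangle\le1-\eta$;*

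(b) *$\Pr[\mathrm{Ball}(u,r)\not\subseteq P(u)]\le\alpha r$ for all $u$ and $r\ge0$, where $\alpha=O_\eta\big(\sqrt{\log K\,\log(K|N|)}\big)$.*

**Proof.** Set
$$T=\frac2\gamma\sqrt{\log(30K)},\qquad M=\lceil e^{T^2/2}\rceil,\qquad\beta=T/\gamma.$$
Then $\gamma T\ge2$ and $M\le2e^{T^2/2}=K^{O_\eta(1)}$. Draw $M$ independent pairs $(g_i,Z_i)$ from Proposition 2, and form $P$ as in Proposition 3. Conditioning on the functions $Z_i$ gives (b) with
$$\alpha=4\beta\lambda=O_\eta\big(T\sqrt{T^2+\log|N|}\big).$$

To prove (a), fix $u,v$ with $\langle y_u,y_v\rangle\le1-\eta$, and write $X_i(z)=\langle g_i,y_z\rangle$. We bound the probabilities of four events.

1. *For some $z\in\{u,v\}$, $\max_iX_i(z)<(1-\gamma)T$.* A standard Gaussian exceeds $t\ge0$ with probability at least $\frac13e^{-(t+1)^2/2}$. For $t=(1-\gamma)T$, we have $t+1\le(1-\gamma/2)T$, so $M$ times this probability is at least $\frac13e^{\gamma T^2/4}$. The event therefore has probability at most $2\exp(-\frac13e^{\gamma T^2/4})\le6e^{-\gamma T^2/4}$.

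2. *Some shift $\tau_i$ exceeds $\gamma T$.* This has probability at most $Me^{-T^2}\le2e^{-T^2/2}$.

3. *For some $i$ and some $z\in\{u,v\}$, $|Z_i(z)-X_i(z)|>\gamma T$.* By Proposition 2, this has probability at most $10Me^{-T^2}\le20e^{-T^2/2}$.

4. *For some $i$, $X_i(u)+X_i(v)\ge2(1-4\gamma)T$.* The sum has variance at most $4-2\eta=4(1-16\gamma)$. Moreover, $(1-4\gamma)^2\ge(1+8\gamma)(1-16\gamma)$. The event thus has probability at most $Me^{-(1+8\gamma)T^2/2}\le2e^{-4\gamma T^2}$.

These bounds sum to at most $30e^{-\gamma T^2/4}\le1/K$. Suppose that none of the events occurs and that $z\in\{u,v\}$ is assigned to $i$. Then
$$X_i(z)\ge Z_i(z)+\tau_i-2\gamma T\ge\max_jZ_j(z)-2\gamma T\ge\max_jX_j(z)-3\gamma T\ge(1-4\gamma)T.$$
If $u$ and $v$ were assigned to the same index, the fourth event would occur. This proves (a). □

### 3.4. Tightness of the Partition Theorem

With $N=V$ and $K\le n$, Theorem 2 gives $\alpha=O_\eta(\sqrt{\log n\log K})$. This order cannot be improved.

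**Proposition 4.** *Let $V=\{-1,1\}^L$, $y_u=u/\sqrt L$, and $d(u,v)=1-\langle y_u,y_v\rangle$. Let $\eta=1/2$ and $64\le K\le e^{L/8}$. If a random partition satisfies (a) and the inequality in (b), then $\alpha=\Omega(\sqrt{L\log K})$.*

**Proof.** The metric $d$ equals $2/L$ times the Hamming distance $d_H$. Let $\mu$ be the uniform measure. By Hoeffding's inequality, at most a fraction $e^{-L/8}\le1/K$ of the points $v$ satisfy $\langle y_u,y_v\rangle>1/2$. Thus $\mathbb E\mu(P(u))\le2/K$, and $\mu(P(u))\le8/K$ with probability at least $3/4$.

Put $t=\lceil\sqrt{3L/\log K}\rceil$. Consider a set $A$ with $\mu(A)\le8/K\le K^{-1/2}$. Let $I$ consist of the points whose Hamming ball of radius $t$ lies in $A$. We claim that $\mu(I)\le\mu(A)/3$.

Assume $I\ne\emptyset$, and let $f(u)=(1-d_H(u,I)/t)_+$. This function equals one on $I$, and it vanishes at every point outside $A$ and at the neighbors of such points. Let $u^i$ denote $u$ with coordinate $i$ flipped. Jensen's inequality and the logarithmic Sobolev inequality on the cube (Boucheron et al. 2013, theorem 5.1) give
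$$\mu(I)\log\frac1{\mu(A)}\le\mathbb E_\mu\Big[f^2\log\frac{f^2}{\mathbb E_\mu f^2}\Big]\le\frac12\,\mathbb E_\mu\sum_{i=1}^L\big(f(u)-f(u^i)\big)^2\le\frac{L}{2t^2}\,\mu(A).$$
This proves the claim. For uniformly random $u$, the ball $\mathrm{Ball}(u,2t/L)$ is therefore cut with probability at least $\frac34\cdot\frac23=\frac12$. Hence $\alpha\ge L/(4t)=\Omega(\sqrt{L\log K})$. □

## 4. Rounding Routine

**Proposition 5.** *Fix $\eta\in(0,1/2]$. In expected polynomial time, one can find a set $S$ such that every component of $G-S$ has weight at most $(1+3\eta)b$, $w(V\setminus S)\le(1+\eta)kb$, and*
$$\mathbb E\,c(S)\le O_\eta\big(\psi(s,k)\big)\,\mathrm{COMP}.$$
*The bound holds with $s=n$. On unit instances, it holds with $s=\min\{n,\,2kb,\,\mathrm{COMP}\}$.*

**Proof.** After deleting the vertices heavier than $b$, solve (2) and write $\sigma_{uv}=\langle y_u,y_v\rangle$ with unit vectors $y_v$. Take $\delta$ from Theorem 2.

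*Step 1: Large variables.* Delete every vertex with $x_v>\delta/8$. By Proposition 1, this costs at most $(8/\delta)\,\mathrm{COMP}$. By (2e), the remaining weight is at most $kb/(1-\delta/8)\le(1+\eta)kb$.

We treat each remaining component $C$ separately. Let $d$ be its shortest-path pseudometric for the edge lengths $x_u+x_v$, which are at most $\delta/4$. Summing (2c) along a path from $u$ to $v$, with $l=u$, gives $1-\sigma_{uv}\le d(u,v)$. Thus (3) holds on $C$.

*Step 2: The net.* Let $N\subseteq C$ be a maximal set with pairwise distances greater than $\delta$. It is a $\delta$-net.

Suppose that $|N|\ge2$. For each $p\in N$, take a shortest path to another net point, and keep its longest initial part of length at most $\delta/2$. This part has length greater than $\delta/4$, so the values $x_v$ on it sum to more than $\delta/8$. Parts belonging to different net points are vertex disjoint. Hence, in all cases,
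$$|N|\le\min\{|C|,\ 1+8x(C)/\delta\}.$$
On unit instances, $|C|\le2kb$ and $x(C)\le\mathrm{COMP}$. So $|N|=O_\eta(s+1)$ for the stated values of $s$.

*Step 3: One partition.* Call a cluster *light* if its weight is at most $(1+3\eta)b$. We construct a random partition of $C$ such that, for every $u$ and $r$,
$$\Pr[P(u)\text{ is light}]\ge\tfrac12,\qquad\Pr[\mathrm{Ball}(u,r)\not\subseteq P(u)]\le\alpha r,\tag{5}$$
where $\alpha=O_\eta(\psi(|N|,k))$. By (2b) and (2d), the vertices $v$ with $\sigma_{uv}>1-\eta$ have total weight at most $b/(1-\eta)\le(1+2\eta)b$.

If $k\le|N|+1$, apply Theorem 2 with $K=4k/\eta$, which is polynomial in $n$. The vertices of $P(u)$ with $\sigma_{uv}\le1-\eta$ have expected weight at most $w(C)/K\le\eta b/2$. Markov's inequality gives the first part of (5), and Theorem 2(b) gives the second.

If $k>|N|+1$, apply Proposition 3 to the functions $-d(\cdot,p)$, $p\in N$, with $\beta=(4/\eta)\log(2|N|)$. This gives the second part of (5) with $\alpha=2\beta$. With probability at least $1/2$, all shifts are at most $\eta/4$. Each vertex is then assigned to a net point within distance $\delta+\eta/4$. Every cluster thus has diameter less than $\eta$ and is light by (3).

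*Step 4: Repetition.* Initially, all vertices of $C$ are *active*. In each round, draw a fresh partition $P$ of all of $C$ as in Step 3. Delete every active vertex $v$ with $\mathrm{Ball}(v,2x_v)\not\subseteq P(v)$. Then *retire* the remaining active vertices whose clusters are light. Stop when no vertex is active.

A vertex is active in round $t$ with probability at most $2^{1-t}$. The expected number of rounds is therefore $O(\log n)$. Since the rounds are independent, $v$ is deleted with probability at most
$$\sum_{t\ge1}2^{1-t}\cdot2\alpha x_v=4\alpha x_v.$$
Together with Proposition 1, this proves the cost bound.

Finally, let $u,v$ be adjacent vertices that are never deleted, with $x_u\le x_v$. Then $d(u,v)\le2x_v$, so they share a cluster in every round in which both are active. They consequently retire in the same round and in the same cluster. Every remaining component is thus contained in a light cluster. □

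## 5. Packing the Components into Shores

Small components need not fit into $k$ shores. We prepare a constant-depth family of further cuts and choose among them by dynamic programming.

**Proof of Theorem 1.** Put $\theta=\varepsilon/3$ and $\eta=\theta/6$. Let $q=\min\{b,\mathrm{OPT}\}$ on unit instances, and let $q=n$ otherwise. Fix an optimal solution $S^*,V_1^*,\dots,V_k^*$ for the analysis.

*Step 1: The initial separator.* We find a set $S_0$ such that all components of $G-S_0$ have weight at most $2b$, and
$$w(V\setminus S_0)\le(1+\theta)kb,\qquad\mathbb E\,c(S_0)\le O_\varepsilon(\psi(q,k))\,\mathrm{OPT}.\tag{6}$$
Proposition 5 provides such a set for $q=n$. On unit instances, it also does so if $\mathrm{OPT}\le b$, or if $k\le b$, because then $2kb\le2b^2$.

In the remaining unit case, $q=b<k$ and $\psi(q,k)=\Theta(\log(b+1))$. Use the algorithm of Lee (2019) quoted in Section 1.3, and then delete arbitrary vertices until at most $kb$ remain. The second operation costs at most $(n-kb)_+\le\mathrm{OPT}$. Since $\mathrm{OPT}$ is unknown, on unit instances we run both methods and keep the smaller set.

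*Step 2: A forest of cuts.* We build a forest whose nodes are vertex sets. Its roots are the components of $G-S_0$. A node $X$ is *large* if $w(X)>\theta b$, and it is *small* otherwise. Small nodes are leaves.

For each large node $X$, apply Proposition 5 to $G[X]$ with two shores and capacity $(1-\theta)w(X)$, obtaining a set $S_X$. The children of $X$ are the components of $G[X]-S_X$. Each has weight at most
$$(1+\theta/2)(1-\theta)\,w(X)\le(1-\theta/2)\,w(X).$$
Large nodes therefore occur on at most $h=\lceil(2/\theta)\log(2/\theta)\rceil$ levels. Nodes on one level are disjoint, so each tree has at most $2h/\theta$ large nodes.

A *selection* $\mathcal O$ is a set of large nodes that contains all ancestors of its members. Its separator is $S_0\cup\bigcup_{X\in\mathcal O}S_X$. The components left by this separator, called *pieces*, are the unselected nodes that are roots or children of selected nodes.

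Round the weight of each large piece up to a multiple of $\theta^2b$. Call the selection *admissible* if these rounded weights fit into $k$ bins of capacity $(1+\varepsilon)b$.

*Step 3: A cheap admissible selection exists.* Call a large node $X$ *split* if $w(X\cap V_i^*)\le(1-\theta)w(X)$ for all $i$. Let $\mathcal O^*$ consist of the split nodes all of whose ancestors are split.

If $X$ is split, then every component of $G[X]-S^*$ has weight at most $(1-\theta)w(X)$. Their total weight is at most $w(X)\le2(1-\theta)w(X)$. The subproblem defining $S_X$ thus has $\mathrm{COMP}\le c(S^*\cap X)$. On unit instances, it also has at most $2b$ vertices. Conditionally on the earlier levels, Proposition 5 gives
$$\mathbb E\,c(S_X)\le O_\varepsilon(\psi(q,2))\,c(S^*\cap X).$$
Whether $X\in\mathcal O^*$ is determined before $S_X$ is drawn. Summing over the disjoint nodes on each of the $h$ levels, we obtain
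$$\mathbb E\sum_{X\in\mathcal O^*}c(S_X)\le O_\varepsilon(\psi(q,2))\,\mathrm{OPT}.\tag{7}$$

A large piece $X$ of $\mathcal O^*$ is not split. Assign it to a bin $i$ with $w(X\cap V_i^*)>(1-\theta)w(X)$. Rounding increases its weight by a factor of at most $1+\theta$. Since the pieces are disjoint, every bin receives rounded weight at most
$$\frac{1+\theta}{1-\theta}\,b\le(1+3\theta)b=(1+\varepsilon)b,$$
where we used $\theta\le1/3$. Hence $\mathcal O^*$ is admissible.

*Step 4: Finding the cheapest admissible selection.* There are at most $\lceil2/\theta^2\rceil$ rounded weights. The *histogram* of a selection counts its large pieces of each rounded weight, so there are $n^{O(1/\theta^2)}$ histograms.

Each tree offers $O_\varepsilon(1)$ choices, and both costs and histograms add across trees. Processing the trees one at a time, we compute a cheapest selection for every attainable histogram. A bin holds at most $2/\theta$ large pieces, so it can be filled in $O_\varepsilon(1)$ ways. A second dynamic program, which removes one such filling at a time, computes the number of bins needed for each histogram.

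We thus find a cheapest admissible selection in polynomial time. It costs no more than $\mathcal O^*$, so (6) and (7) give the claimed ratio.

*Step 5: Forming the shores.* Pack the large pieces into $k$ shores as in the definition of admissibility. Add the small pieces one at a time to a currently lightest shore. By (6), that shore has weight at most $(1+\theta)b$ before the addition, and hence at most $(1+2\theta)b\le(1+\varepsilon)b$ after it. Distinct pieces are nonadjacent, so no edge joins two shores. □

## 6. Extension to the MinMaxC and to Hypergraphs

The MinMaxC has no packing condition, so the rounding routine applies directly.

**Corollary 1.** *Fix $\varepsilon\in(0,1]$. Consider a MinMaxC instance with budget $B$, together with a target $b\ge1$ that is at least its optimal value. Let $k=\max\{2,\lceil n/b\rceil\}$. In expected polynomial time, one can find a set of expected size $O_\varepsilon(\psi(B,k))\,B$ whose deletion leaves components of at most $(1+\varepsilon)b$ vertices.*

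**Proof.** Since $kb\ge n$, the corresponding unit instance has $\mathrm{COMP}\le B$. Apply Proposition 5 with $\eta=\varepsilon/3$. □

In hypergraph partitioning, the *cut-net cost* is the total cost of the hyperedges that meet more than one block.

**Corollary 2.** *Fix $\varepsilon\in(0,1]$. Consider a hypergraph with node weights and hyperedge costs, having $m$ nodes and hyperedges in total. Suppose that its nodes can be partitioned into $k$ blocks of weight at most $b$ at cut-net cost $z$. In expected polynomial time, one can find $k$ blocks of weight at most $(1+\varepsilon)b$ with expected cut-net cost $O_\varepsilon(\sqrt{\log m\log k})\,z$, whatever the sizes of the hyperedges.*

**Proof.** Use the incidence graph, and let $R\ge1$ be an integer upper bound on the ratio of Theorem 1, of the same order. Hyperedges keep their costs and have weight zero. Nodes keep their weights and have cost $2R(1+c_{\rm tot})$, where $c_{\rm tot}$ is the total hyperedge cost.

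This instance has $\mathrm{OPT}\le z\le c_{\rm tot}$. By Markov's inequality, the algorithm deletes no node with probability at least $1/2$. Repeat it until this happens, which at most doubles the expected cost. The shores then partition the nodes, and every hyperedge meeting two shores belongs to the separator. □

## 7. Conclusions

With capacity enlarged by a factor $1+\varepsilon$, the CVSP can be approximated within $O_\varepsilon(\sqrt{\log n\log k})$ using the prescribed number of shores. Vertex and hyperedge deletion thus admit the ratio that Krauthgamer et al. (2009) obtained for edge deletion. The step that makes this possible is Proposition 2, which gives a Lipschitz approximation of a Gaussian projection with an error bound strong enough to handle polynomially many projections at once.

The result has three limits. The exponent of the running time depends on $\varepsilon$, and we make no claim of practical efficiency. Proposition 4 shows that the partition theorem is tight, but it is not a hardness result for the CVSP. Finally, when $k$, $b$, and $\mathrm{OPT}$ are all $n^{\Omega(1)}$, Theorem 1 gives only $O(\log n)$.

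## Endnote

¹ As is customary, we ignore the numerical errors incurred in solving semidefinite programs and in sampling continuous random variables.

## References

Andreev K, Räcke H (2006) Balanced graph partitioning. *Theory Comput. Systems* 39(6):929–939.

Arora S, Rao S, Vazirani U (2009) Expander flows, geometric embeddings and graph partitioning. *J. ACM* 56(2):5.

Borndörfer R, Ferreira C, Martin A (1998) Decomposing matrices into blocks. *SIAM J. Optim.* 9(1):236–269.

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities* (Oxford University Press).

Chang A, Naor A, Ren K (2024) Random zero sets with local growth guarantees. arXiv:2410.21931.

Chlamtac E, Makarychev K, Makarychev Y (2006) How to play unique games using embeddings. *Proc. 47th IEEE Sympos. Foundations Comput. Sci.*

Even G, Naor J, Rao S, Schieber B (1999) Fast approximate graph partitioning algorithms. *SIAM J. Comput.* 28(6):2187–2214.

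Feige U, Hajiaghayi M, Lee JR (2008) Improved approximation algorithms for minimum weight vertex separators. *SIAM J. Comput.* 38(2):629–657.

Feldmann AE, Foschini L (2015) Balanced partitions of trees and applications. *Algorithmica* 71(2):354–376.

Frieze A, Jerrum M (1997) Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. *Algorithmica* 18(1):67–81.

Furini F, Ljubić I, Malaguti E, Paronuzzi P (2022) Casting light on the hidden bilevel combinatorial structure of the capacitated vertex separator problem. *Oper. Res.* 70(4):2399–2420.

Krauthgamer R, Naor J, Schwartz R (2009) Partitioning graphs into balanced components. *Proc. 20th ACM-SIAM Sympos. Discrete Algorithms*.

Lee E (2019) Partitioning a graph into small pieces with applications to path transversal. *Math. Programming* 177:1–19. Theorem numbering as in arXiv:1607.05122.

Louis A, Makarychev Y (2014) Approximation algorithms for hypergraph small set expansion and small set vertex expansion. arXiv:1404.4575.

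Miller GL, Peng R, Xu SC (2013) Parallel graph decompositions using random shifts. *Proc. 25th ACM Sympos. Parallelism Algorithms Architectures*.

Rockafellar RT, Wets RJ-B (1998) *Variational Analysis* (Springer).

Rothvoss T (2016) Lecture notes on the ARV algorithm for sparsest cut. arXiv:1607.00854.
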